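\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\bg{\mathbf{g}}
\def\bm{\mathbf{m}}
\def\dd{{\rm d}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On the Highest Order of Normality of the MME in the Case of Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar parameter is estimated by the method of moments from $n$ independent inhomogeneous Poisson processes. We ask how many terms in the expansion of the distribution function of the estimator can be cancelled. The weight functions do not depend on $n$, and all their moments are finite and smooth in the parameter. With one weight, the distance from the law of the estimator to the nearest Gaussian law is at least of order $n^{-3}$. Outside a countable set of parameter values it is at least of order $n^{-2}$. Examples attain both orders. With three weights there is no such limit. For any smooth limit variance strictly above the minimal one, a fixed function of three empirical moments is Gaussian to all orders at every parameter value. This holds for its moments and, under Cram\'er's condition, for its distribution function. The same statement with two weights is false.
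\end{abstract}

\noindent MSC Classification: 62M05, 62E20, 62F12.

\noindent{\sl Key words}: {\sl Poisson process, method of moments, expansion of distribution function, normalizing transformation, lower bound.}

\section{Introduction}

Suppose that we observe $n$ independent Poisson processes with intensity function $\lambda(\vartheta,t)$. The method of moments estimator (MME) $\check\vartheta_n$ equates the empirical and the theoretical integrals of a weight function $g$. It is asymptotically normal with a limit variance ${\rm D}(\vartheta)^2$ \cite{DGK}. Chernoyarov, Dabye, Diop and Kutoyants \cite{CDDK} refined this result. With $\Phi$ and $\varphi$ the standard Gaussian distribution function and density, and $H_k$ the Hermite polynomials, their expansion reads
\begin{align}
\label{intro}
\Pb_\vartheta\Big(\frac{\sqrt n(\check\vartheta_n-\vartheta)}{{\rm D}(\vartheta)}<x\Big)
&=\Phi(x)+\frac1{\sqrt n}\int_{-\infty}^x(B_1H_1+B_3H_3)\varphi\nonumber\\
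&\quad+\frac1n\int_{-\infty}^x(B_2H_2+B_4H_4+B_6H_6)\varphi+\ldots
\end{align}
They also expanded the mean and the second moment.

The coefficients $B_k$ depend on the weight, which the statistician is free to choose. The expansions of the moments can moreover be used to correct the centre and the scale. We study how far these two freedoms can improve the Gaussian approximation. There are two natural errors:

{\it Distance to the limit law}
\[
\Delta_n(\vartheta)=\sup_x\Big|\Pb_\vartheta\big(\sqrt n(\check\vartheta_n-\vartheta)<{\rm D}(\vartheta)x\big)-\Phi(x)\Big|,
\]
{\it Distance to the nearest Gaussian law}
\[
\Delta_n^*(\vartheta)=d_\vartheta(\check\vartheta_n),\qquad
d_\vartheta(T)=\inf_{\mu\in\RR,\,s>0}\ \sup_x\big|\Pb_\vartheta(T<\mu+sx)-\Phi(x)\big|.
\]

The MME is a fixed function of a sample mean, so the closest earlier works are those on normalizing transformations. Removing the skewness gives the order $n^{-1}$ \cite{WH}, \cite{Kon}. The signed root of the log-likelihood ratio, centred and scaled, has error $O(n^{-3/2})$ \cite{BN}. Its cumulant of order $r\ge3$ is $O(n^{-r/2})$ \cite{Myk}, which leads to $n^{-2}$ in symmetric cases. Efron \cite{Ef} gave diagnostics for the existence of one transformation that normalizes a whole family of laws. Arbitrary orders can be reached by transformations of a pivot that depend on $n$ \cite{FC}, \cite{AS}, but these are not estimators of $\vartheta$. Randomized maps from some location families to Gaussian families of larger variance are constructed in \cite{LBP}. For a fixed transformation we know of no earlier result that determines the highest attainable order.

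Under the smoothness and moment condition ${\cal S}$ of Section 2 we obtain the following lower bounds, valid for every model and every weight:
\begin{align*}
&\liminf_{n\to\infty} n\,\Delta_n(\vartheta)>0,\qquad \liminf_{n\to\infty} n^3\Delta^*_n(\vartheta)>0\qquad\text{for all }\vartheta,\\
&\liminf_{n\to\infty} n^2\Delta^*_n(\vartheta)>0\qquad\text{for all but countably many }\vartheta .
\end{align*}
Each of the three orders is attained. The first bound follows quickly from the coefficients in \eqref{intro}. The second is our main lower bound: after centring and scaling, five successive terms of the expansion can vanish, and six cannot.

We then show that these limits come from using a single moment. A suitable function of three empirical moments, which is not randomized and does not depend on $n$ or $\vartheta$, has an expansion with no correction terms at all. Its limit variance can be $(1+\varepsilon){\rm D}(\vartheta)^2$ for any $\varepsilon>0$. Two moments can achieve this at one prescribed point, but in general not on an interval. All upper bounds for distribution functions use Cram\'er's condition. The three lower bounds above do not.

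\section{Method of Moments Estimators}

Let $X_1,\ldots,X_n$ be independent Poisson processes on an interval ${\cal T}$ with intensity function $\lambda(\vartheta,t)>0$, where $\vartheta$ lies in a bounded interval $\Theta=(\alpha,\beta)$. Let $\bg=(g_1,\ldots,g_d)^{\top}$ be weights that are linearly independent as functions defined almost everywhere. Put
\[
\bm(\vartheta)=\int_{\cal T}\bg\,\lambda(\vartheta,t)\dd t,\quad
\Sigma(\vartheta)=\int_{\cal T}\bg\bg^{\top}\lambda(\vartheta,t)\dd t,\quad
\bar\bm_n=\frac1n\sum_{j=1}^n\int_{\cal T}\bg\,\dd X_j .
\]
The first components of $\bg,\bm,\bar\bm_n$ are denoted by $g,m,\bar m_n$. A dot is a derivative in $\vartheta$. We use two conditions.

\begin{description}
\item[${\cal S}.$] {\it All integrals $\int g_{i_1}\cdots g_{i_r}\lambda(\vartheta,t)\dd t$, $r\ge1$, converge absolutely and are infinitely differentiable on $\Theta$, and $\dot m>0$.}
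\item[${\cal C}.$] {\it (Cram\'er's condition at $\vartheta$.)} $\displaystyle\liminf_{|v|\to\infty}\int\sin^2(v\cdot\bg(t))\,\lambda(\vartheta,t)\dd t>0$.
\end{description}

Condition ${\cal S}$ is assumed throughout. It corresponds to the conditions ${\cal L}$ of \cite{CDDK} taken for all orders. The integrals in it are the cumulants of $\int\bg\,\dd X_1$. If the image of $\lambda\,\dd t$ under $g$ has an absolutely continuous component, then ${\cal C}$ holds for $g$ by the Riemann--Lebesgue lemma, and for $(g,g^2,g^3)$ by van der Corput's lemma.

A {\it $d$-moment estimator} is $T_n=G(\bar\bm_n)$. Here $G:\RR^d\to[\alpha,\beta]$ is a Borel function that does not depend on $n$, is $C^\infty$ near the curve $\bm(\Theta)$, and satisfies $G(\bm(\vartheta))=\vartheta$. Its limit variance is $\sigma^2=\nabla G^{\top}\Sigma\,\nabla G$. We define $\Delta_n$ and $\Delta_n^*$ for it as above, with $\sigma$ in place of ${\rm D}$.

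For $d=1$ we take $G=m^{-1}$, extended by $\alpha$ and $\beta$, and obtain the MME. In this case we write
\[
a_r=\int g^r\lambda\,\dd t,\qquad \hat a_r=a_ra_2^{-r/2},\qquad {\rm D}=\frac{\sqrt{a_2}}{\dot m},\qquad \Lambda=\int\lambda\,\dd t\le\infty .
\]
The Poisson structure enters the lower bounds through the inequalities
\begin{equation}
\label{cs}
\hat a_4>0,\qquad \hat a_4\ge1/\Lambda ,
\end{equation}
the second of which is the Cauchy--Schwarz inequality.

\section{Expansion of the distribution function}

Fix $\vartheta$. Let $Y_n=\sqrt n(T_n-\vartheta)/\sigma$ and let $F_n$ be its distribution function. Let $\xi\sim{\cal N}(0,\Sigma)$ and $\ell=\nabla G\cdot\xi/\sigma$. The first lemma is classical. It uses only that $G$ is bounded, is smooth near $\bm(\vartheta)$, and has there the value $\vartheta$ and a nonzero gradient.

\begin{lemma}
\label{L1}
There are polynomials $p_0=1,p_1,p_2,\ldots$, obtained from the Edgeworth series of $\bar\bm_n$ by formal change of variables, such that the functions $f_{n,k}=\varphi\sum_{j\le k}n^{-j/2}p_j$ have the following properties.

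{\rm(a)} If $h$ is a polynomial or $h\in C_c^\infty$, then $\Ex_\vartheta h(Y_n)=\int hf_{n,k}+O(n^{-(k+1)/2})$.

{\rm(b)} Under ${\cal C}$, $\sup_x|F_n(x)-\int_{-\infty}^xf_{n,k}|=O(n^{-(k+1)/2})$.

{\rm(c)} As formal series,
\[
\ln\sum_{j\ge0} n^{-j/2}\int e^{zx}p_j(x)\varphi(x)\dd x=\frac{z^2}2+\sum_{j\ge1}n^{-j/2}C_j(z).
\]
The polynomial $C_j$ has degree at most $j+2$, the parity of $j$, and no constant term. Its coefficients are polynomials in $1/\sigma$, the cumulants, and the derivatives of $G$ at $\bm(\vartheta)$ of order at most $j+1$.

{\rm(d)} Add to $G$ a function whose Taylor series at $\bm(\vartheta)$ begins with a form $P$ of degree $j+1\ge2$. Then $C_1,\ldots,C_{j-1}$ do not change, and $C_j$ increases by
\begin{equation}
\label{pert}
\sigma^{-1}z\,e^{-z^2/2}\,\Ex\big[P(\xi)e^{z\ell}\big].
\end{equation}
\end{lemma}

{\bf Proof.} Parts (b) and (c) are the expansion theorem for smooth functions of means and the accompanying bound on cumulants: see \cite[Theorem 2]{BG} and \cite[Theorems 2.1, 2.2]{Hall}.

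For (a), note that $\eta_n=\sqrt n(\bar\bm_n-\bm)$ has bounded moments of all orders. So the good set on which $\bar\bm_n$ is near $\bm$ has a complement of probability $O(n^{-Q})$ for every $Q$. Taylor's formula for $G$ and $h$ reduces the claim to the expansion of finitely many expectations $\Ex_\vartheta[\eta_n^\nu\, h^{(r)}(\nabla G\cdot\eta_n/\sigma)]$, where $\nu$ is a multi-index. For polynomial $h$ these are moments of $\eta_n$, which the Edgeworth series reproduces. For $h\in C_c^\infty$ we use Fourier inversion. The frequencies $|v|>n^{1/7}$ contribute $O(n^{-Q})$, because the transform of $h$ decreases rapidly. At the other frequencies we expand the characteristic function of $\eta_n$ and its derivatives, which does not require ${\cal C}$.

In (d), $Y_n$ changes by $n^{-j/2}P(\eta_n)/\sigma+O(n^{-(j+1)/2})$ in every $L^p$. Hence $\Ex_\vartheta Y_n^r$ changes by $n^{-j/2}r\,\Ex[\ell^{r-1}P(\xi)]/\sigma+o(n^{-j/2})$. Multiplying the coefficients of $n^{-j/2}$ by $z^r/r!$ and summing gives \eqref{pert}. \qed

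Define polynomials $R_j$ by the formal identity
\[
\ln\sum_{j\ge0}n^{-j/2}p_j=\sum_{j\ge1}n^{-j/2}R_j .
\]
For a polynomial $p$ put
\[
\|p\|=\frac12\sup_{x<x'}\Big|\int_x^{x'}p\,\varphi\Big|,\qquad \|p\|_*=\min_{\deg Q\le2}\|p+Q\| .
\]
Then $\|p\|_*>0$ if and only if $\deg p\ge3$.

\begin{lemma}
\label{L2}
{\rm(a)} If $p_1=\dots=p_{j-1}=0$, then $\liminf n^{j/2}\Delta_n\ge\|p_j\|$.

{\rm(b)} If $R_1,\ldots,R_{j-1}$ have degree at most $2$, then $\liminf n^{j/2}\Delta_n^*\ge\|R_j\|_*$. Under ${\cal C}$ we also have $\Delta_n^*=O(n^{-j/2})$.
\end{lemma}

{\bf Proof.} (a) Suppose that $|n^{j/2}(F_n-\Phi)|\le M$ along a subsequence. By Lemma \ref{L1}(a), a weak-$*$ limit point $U$ of these functions satisfies $U'=p_j\varphi$. Since $|U|\le M$, we get $\|p_j\|\le M$.

(b) Let $\Phi_{\mu,s}$ and $\varphi_{\mu,s}$ refer to the law ${\cal N}(\mu,s^2)$. For large $n$ the function $\varphi\exp(\sum_{i<j}n^{-i/2}R_i)$ is a multiple of some $\varphi_{\mu_n,s_n}$, with $\mu_n$ and $s_n-1$ of order $O(n^{-1/2})$. The relation $\int f_{n,j}=1$ determines the multiple and gives, in $L^1$,
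\begin{equation}
\label{near}
f_{n,j}=\varphi_{\mu_n,s_n}+n^{-j/2}\bar R_j\varphi+O(n^{-(j+1)/2}),\qquad \bar R_j=R_j-\int R_j\varphi .
\end{equation}
The upper bound now follows from Lemma \ref{L1}(b).

Suppose that $U_n=n^{j/2}(F_n-\Phi_{\mu_n',s_n'})$ satisfies $|U_n|\le M$ along a subsequence. Then $(\mu'_n,s'_n)\to(0,1)$. Put $\delta_n=|\mu_n'-\mu_n|+|s_n'-s_n|$. In the sense of distributions,
\[
U_n'=\bar R_j\varphi-n^{j/2}\delta_n\big[(c_nH_1+c_n'H_2)\varphi+o(1)\big]+o(1),\qquad |c_n|+|c_n'|=1 .
\]
The left side is bounded on every test function, so $n^{j/2}\delta_n$ is bounded. A limit point $U$ therefore satisfies $U'=(R_j+Q)\varphi$ with $\deg Q\le2$. Hence $\|R_j\|_*\le M$. \qed

We now compute the $R_j$ for the MME. Put $\bar y_n=(\bar m_n-m(\vartheta))/\sqrt{a_2}$. For small $\bar y_n$ we have $\check\vartheta_n=\vartheta+{\rm D}\tau(\bar y_n)$, where $\tau(y)$ solves
\begin{equation}
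\label{tau}
\sqrt{a_2}\,y=m(\vartheta+{\rm D}\tau)-m(\vartheta).
\end{equation}
We identify $\tau$ with its Taylor series and introduce the formal series
\[
K(z)=\sum_{r\ge2}\frac{\hat a_r}{r!}z^r,\qquad y=K'(z),\qquad \frac{w^2}2=zK'(z)-K(z),\qquad w=z+\ldots
\]
Thus $w$ is the signed root. Each of $y,z,w,\tau$ is a series in any other, with leading coefficient $1$. Except on $K$, a prime on these series means $\dd/\dd w$. Put $V=K''(z)$. From $w\,\dd w=z\,\dd y=zV\dd z$ we get $y'=w/z$ and
\begin{equation}
\label{A}
A:=\frac{w^2}{z^2V}=\frac{wz'}{z}=Vz'^2=1-\frac{wy''}{y'} .
\end{equation}
Write $\ln A=uw+vw^2+\ldots$, and put $N=(A-1)/w$ and $M=A'/A$.

\begin{lemma}
\label{L3}
There are series $L_i=\sum_kL_{ik}w^k$, $i\ge0$, which depend only on $K$, with the following property. If $\tau=w+\gamma w^{j+1}+O(w^{j+2})$, where $j\ge1$ and $\gamma\in\RR$, then
\begin{equation}
\label{Rj}
R_j(x)=\gamma\big(x^{j+2}-(j+1)x^j\big)+\sum_{2i+k=j}L_{ik}x^k .
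\end{equation}
Moreover,
\begin{gather}
\label{L01}
L_0=\tfrac12\ln A,\qquad -48AL_1=12N'+6M'+4N^2-2NM-2M^2,\\
\label{uv}
\hat a_3=-3u,\qquad \hat a_4=14u^2-4v .
\end{gather}
In particular, $R_1,\ldots,R_j$ all have degree at most $2$ if and only if
\begin{equation}
\label{crit}
\tau=w+O(w^{j+2})\quad\text{and}\quad L_{ik}=0\ \text{ whenever }k\ge3,\ 2i+k\le j .
\end{equation}
\end{lemma}

{\bf Proof.} Consider first a standardized law with a smooth, compactly supported density and cumulant generating function $K$. By Daniels \cite{Dan}, the density of the sample mean has, uniformly near $y=0$, the asymptotic expansion
\[
\sqrt{\frac n{2\pi V}}\exp\Big\{-\frac{nw^2}2+\frac{L_1}n+\frac{L_2}{n^2}+\ldots\Big\},\qquad L_1=\frac{r_4}8-\frac{5r_3^2}{24}.
\]
The $L_i$ are universal polynomials in $r_k=K^{(k)}(z)V^{-k/2}$. Substituting $y=x/\sqrt n$ must give the Edgeworth series. At each order this is a polynomial identity in finitely many cumulants. The cumulants of such laws fill an open set, so the identity holds for every formal series $K$.

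Since $y'/\sqrt V=\sqrt A$, the formal density of $w$ is
\[
\sqrt{n/2\pi}\,\exp\Big\{-nw^2/2+\sum_{i\ge0}n^{-i}L_i(w)\Big\}.
\]
Substitute $w=\tau-\gamma\tau^{j+1}+\ldots$, multiply by $\dd w/\dd\tau$ and put $\tau=x/\sqrt n$. This gives \eqref{Rj}. The sum in \eqref{Rj} has degree at most $j$, so \eqref{crit} follows by induction on $j$.

By \eqref{A} we have $V'/V=-(2N+M)$ and $z'\sqrt V=\sqrt A$. Hence
\[
r_3=-(2N+M)A^{-1/2},\qquad r_4=A^{-1/2}r_3'+\tfrac32r_3^2 .
\]
So $-48L_1=r_3^2-6A^{-1/2}r_3'$, which is \eqref{L01}. Setting $w=0$ in $r_3$ and $r_4$ gives \eqref{uv}. \qed

\section{Lower bounds for the MME}

\subsection{Distance to the limit law}

\begin{proposition}
\label{P1}
Under ${\cal S}$, for every $\vartheta$,
\[
\liminf_{n\to\infty}n\,\Delta_n(\vartheta)\ge c_1\hat a_4\ge\frac{c_1}\Lambda,\qquad
c_1=\frac18\min_{c\in\RR}\ \sup_x|x-cx^3|\varphi(x)>0 .
\]
The constant in the bound $c_1/\Lambda$ cannot be increased.
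\end{proposition}

{\bf Proof.} Write $\tau=y+b_2y^2+b_3y^3+\ldots$ For a linear $G$ we have $C_j=\hat a_{j+2}z^{j+2}/(j+2)!$. So \eqref{pert} gives $p_1=b_2H_1+(\hat a_3/6+b_2)H_3$, as in \cite{CDDK}. If $p_1\ne0$, then $n\Delta_n\to\infty$ by Lemma \ref{L2}. Otherwise $b_2=\hat a_3=0$, and
\[
p_2=3b_3H_2+\Big(\frac{\hat a_4}{24}+b_3\Big)H_4,\qquad
\int_{-\infty}^xp_2\varphi=\Big[\frac{\hat a_4}8x-\Big(\frac{\hat a_4}{24}+b_3\Big)x^3\Big]\varphi(x).
\]
The last function is odd, so $\|p_2\|$ is its supremum. Hence $\|p_2\|\ge c_1\hat a_4$.

For sharpness take a compact symmetric interval ${\cal T}$ and
\begin{equation}
\label{expo}
g(t)=t,\qquad\lambda(\vartheta,t)=\lambda_0(t)e^{\psi(\vartheta)t},\qquad\psi(0)=0,
\end{equation}
with $\lambda_0$ even. Condition ${\cal C}$ holds. Any smooth $m$ with $m(0)=0$ and $\dot m>0$ is obtained near $0$ by a choice of $\psi$. Take $b_2=0$ and the optimal $b_3$. Then $n\Delta_n(0)\to c_1\hat a_4$. If $\lambda_0$ is concentrated near $\pm1$, then $\hat a_4\Lambda$ is as close to $1$ as we wish. \qed

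\subsection{Distance to the nearest Gaussian law at one point}

\begin{theorem}
\label{T1}
Let ${\cal S}$ hold and let $\vartheta\in\Theta$.

{\rm(a)} There is an absolute constant $c_2>0$ such that
\[
\liminf_{n\to\infty}n^3\Delta_n^*(\vartheta)\ge c_2\,\hat a_4^3\ge\frac{c_2}{\Lambda^3}.
\]
{\rm(b)} If ${\cal C}$ also holds, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all nondecreasing functions $H:\RR\to\RR$,
\[
d_\vartheta\big(H(\bar m_n)\big)+d_\vartheta\big(H(\bar m_{2n})\big)\ge c\,n^{-3}.
\]
\end{theorem}

In (b) the function $H$ need not be smooth, and it may depend on $n$ and $\vartheta$. It only has to serve two sample sizes.

{\bf Proof.} (a) If one of $R_1,\ldots,R_5$ has degree at least $3$, then $n^3\Delta_n^*\to\infty$ by Lemma \ref{L2}. Otherwise \eqref{crit} holds with $j=5$. That is, for some $\gamma$ and $\kappa$,
\[
\tau=w+\gamma w^7+O(w^8),\qquad \ln A=uw+vw^2+\kappa w^6+O(w^7),\qquad L_{13}=0 .
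\]

We first compute $L_1$ for $A=e^{uw+vw^2}$. Put $B=1/A$. Then $M=u+2vw$, $B'=-MB$ and $B''=(M^2-2v)B$. Also
\[
BN=\frac{1-B}w,\qquad BN'=\frac Mw-\frac{1-B}{w^2},\qquad BN^2=\frac{A-2+B}{w^2}.
\]
So \eqref{L01} becomes
\[
-24L_1=\frac{5M}w+\frac{2A+8B-10}{w^2}-\frac{B'}w-B''+4vB .
\]
Write $A=\sum e_kw^k$ and $B=\sum\tilde e_kw^k$, where $\tilde e_k(u,v)=e_k(-u,-v)$. For $k\ge1$ we obtain
\[
-24L_{1k}=2e_{k+2}+\big(8-(k+2)^2\big)\tilde e_{k+2}+4v\tilde e_k .
\]
The coefficients we need are
\begin{align*}
e_3&=\frac{u^3}6+uv,& e_4&=\frac{u^4}{24}+\frac{u^2v}2+\frac{v^2}2,\\
e_5&=\frac{u^5}{120}+\frac{u^3v}6+\frac{uv^2}2,& e_6&=\frac{u^6}{720}+\frac{u^4v}{24}+\frac{u^2v^2}4+\frac{v^3}6 .
\end{align*}
Now restore the terms $\kappa w^6+O(w^7)$ of $\ln A$. They add $\kappa w^5+O(w^6)$ to $N$ and $6\kappa w^5+O(w^6)$ to $M$. By \eqref{L01} they add $-5\kappa w^4+O(w^5)$ to $L_1$. Therefore
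\begin{align*}
L_{13}&=-\frac u{2880}\big(1620v^2-380u^2v+19u^4\big),\\
L_{14}&=-5\kappa-\frac{J}{8640},\qquad J=2520v^3-3060u^2v^2+510u^4v-13u^6 .
\end{align*}

The equation $L_{13}=0$ leaves two cases. If $u=0$, then $J=2520v^3$. If $u\ne0$, then $s=v/u^2$ is one of the two roots of $1620s^2-380s+19$, and
\[
J=u^6\big(2520s^3-3060s^2+510s-13\big).
\]
The quadratic is primitive, and it is irreducible over $\mathbb{Q}$ because its discriminant $21280$ is not a square. If it shared a root with the cubic, it would divide the cubic in $\mathbb{Z}[s]$ by Gauss's lemma. Then $19$ would divide $13$. So in both cases $|J|\ge c(u^2+|v|)^3$. By \eqref{uv} this gives $|J|\ge c'\hat a_4^3$, with absolute constants $c,c'>0$.

Finally, by \eqref{Rj}, modulo polynomials of degree at most $2$,
\[
R_6=\gamma(x^8-7x^6)+\frac\kappa2(x^6-10x^4)-\frac J{8640}x^4 .
\]
The polynomials $x^8-7x^6$, $x^6-10x^4$ and $x^4$ are linearly independent modulo quadratics. Hence $\|R_6\|_*\ge c''|J|$ for all $\gamma$ and $\kappa$, with an absolute $c''>0$. Lemma \ref{L2} and \eqref{cs} finish the proof of (a).

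(b) We eliminate $H$ by comparing Gaussian quantiles of two laws, an idea used in \cite{Ef}. Let $W(y)$ be a bounded, smooth, strictly increasing function with Taylor series $w$ at $0$. The proof of (a), applied with $\tau=w$, shows that there is a first $j\le6$ with $\deg R_j\ge3$. By \eqref{Rj}, $\deg R_j\le j$. Define the polynomial $S$ by $(S\varphi)'=\bar R_j\varphi$. Its degree $k$ satisfies $2\le k\le j-1$.

For $|x|\le1$ put $y=W^{-1}(x/\sqrt n)$. By \eqref{near} and Lemma \ref{L1}(b), uniformly in $x$,
\begin{align*}
U_n(x):=\Phi^{-1}\big(\Pb_\vartheta(\bar y_n<y)\big)&=\frac{x-\mu_n}{s_n}+n^{-j/2}S(x)+o(n^{-j/2}),\\
\tilde U_n(x):=\Phi^{-1}\big(\Pb_\vartheta(\bar y_{2n}<y)\big)&=\frac{\sqrt2x-\mu_{2n}}{s_{2n}}+(2n)^{-j/2}S(\sqrt2x)+o(n^{-j/2}).
\end{align*}
Suppose that (b) fails. Then along a subsequence there are nondecreasing functions $H=H^{(n)}$ for which both distances are $o(n^{-3})$. Regard $H$ as a function of $y$. For either sample size,
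\[
\{H(\bar y)<H(y)\}\subset\{\bar y<y\}\subset\{H(\bar y)\le H(y)\}.
\]
So $U_n$ and $\tilde U_n$ are both within $o(n^{-3})$ of increasing affine functions of $H(y)$. The values at $x=0$ and $x=1$ show that the ratio of the two slopes tends to $\sqrt2$. Hence $\tilde U_n=c_n+c_n'U_n+o(n^{-3})$ with $c_n'\to\sqrt2$.

Multiply this relation by $n^{j/2}$ and pass to the limit in $C[-1,1]$ modulo affine functions. We find that $2^{-j/2}S(\sqrt2x)-\sqrt2S(x)$ is affine. Its coefficient of $x^k$ vanishes only if $k=j+1$, a contradiction. \qed

The order $n^{-3}$ is attained.

\begin{example}{\rm
Suppose that all odd $\hat a_r$ vanish at $\vartheta$. Then the $L_i$ are even, and
\[
w^2=z^2+\frac{\hat a_4}4z^4+\frac{\hat a_6}{72}z^6+\ldots,\qquad V=1+\frac{\hat a_4}2z^2+\frac{\hat a_6}{24}z^4+\ldots
\]
This gives
\[
\ln A=-\frac{\hat a_4}4w^2+\Big(\frac{5\hat a_4^2}{32}-\frac{\hat a_6}{36}\Big)w^4+O(w^6).
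\]
So $L_{04}=0$ if and only if
\begin{equation}
\label{458}
8a_2a_6=45a_4^2 .
\end{equation}
In that case $y''/y'=(1-A)/w$ integrates to $y=w+\hat a_4w^3/24+O(w^7)$. Hence \eqref{crit} holds with $j=5$ as soon as
\begin{equation}
\label{jet}
m(\vartheta+{\rm D}\tau)-m(\vartheta)=\sqrt{a_2}\Big(\tau+\frac{\hat a_4}{24}\tau^3\Big)+O(\tau^7).
\end{equation}
For a concrete model take \eqref{expo} on ${\cal T}=[-s,s]$, where $s>1$ and
\[
\lambda_0(t)=\mathbf{1}_{\{|t|\le1\}}+s^{-5},\qquad (s+s^{-1})^2=\frac{189}{10}.
\]
At $\vartheta=0$ we have $a_r=2(1+s^{r-4})/(r+1)$ for even $r$, and \eqref{458} holds. With these values of $a_2$ and $\hat a_4$, choose $\psi$ so that $m(\vartheta)=\sqrt{a_2}(\vartheta+\hat a_4\vartheta^3/24)$. The MME is the root of a cubic equation, and it is also the maximum likelihood estimator. By Lemma \ref{L2} and Theorem \ref{T1}, $\Delta_n^*(0)$ has exact order $n^{-3}$.
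}\end{example}

The same order can be reached in a given model by the choice of the weight alone. The next statement applies, for instance, to the intensity $a\exp\{-(t-b)^2/2\vartheta^2\}$ of \cite[Example 3]{CDDK}. The limit variance of the resulting MME may be large.

\begin{proposition}
\label{P2}
Let $\vartheta\mapsto\lambda(\vartheta,\cdot)$ be a $C^\infty$ map into $L^1({\cal T})$. Suppose that the functions $\lambda_j=\partial_\vartheta^j\lambda(\vartheta_0,\cdot)$, $0\le j\le6$, are linearly independent. Then there is a bounded weight for which ${\cal S}$ holds on an interval around $\vartheta_0$, and whose MME on this interval has $\Delta_n^*(\vartheta_0)=O(n^{-3})$.
\end{proposition}

{\bf Proof.} Lyapunov's theorem says that the range of an atomless finite-dimensional vector measure is convex. So the vectors $(\int\epsilon\lambda_j\dd t)_{0\le j\le6}$, with measurable $\epsilon:{\cal T}\to\{-1,1\}$, form a convex symmetric set. By linear independence this set spans $\RR^7$. It therefore contains $(0,v_1,\ldots,v_6)$ for all small $v_j$. Take the corresponding $\epsilon$.

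By the same theorem we can bisect ${\cal T}$ repeatedly, halving at each step all the measures $\lambda_j\dd t$ and $\epsilon\lambda_j\dd t$. This gives a map $U:{\cal T}\to[0,1]$ that sends each of them to a multiple of Lebesgue measure.

Let $\nu$ be the probability law proportional to the intensity of Example 1 at $\vartheta=0$. Let $Q$ be the quantile function of the absolute value under $\nu$, and put $g=\epsilon\,Q(U)$. The image of $\lambda(\vartheta_0,t)\dd t$ under $g$ is $\Lambda\nu$. So the $a_r$ do not depend on the $v_j$, the odd ones vanish, and \eqref{458} and ${\cal C}$ hold. Also $m^{(j)}(\vartheta_0)=v_j\int_0^1Q$ for $1\le j\le 6$. Condition \eqref{jet} prescribes values of size $O({\rm D}^{-j})$ for these six derivatives, with $\dot m(\vartheta_0)=\sqrt{a_2}/{\rm D}>0$. It can be met by taking ${\rm D}$ large. \qed

\subsection{Distance to the nearest Gaussian law on an interval}

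\begin{theorem}
\label{T2}
Under ${\cal S}$, we have $\liminf_{n\to\infty} n^2\Delta_n^*(\vartheta)>0$ for all $\vartheta$ outside a closed, at most countable subset of $\Theta$.
\end{theorem}

{\bf Proof.} Let $Z$ be the set of $\vartheta$ at which $R_1,\ldots,R_4$ have degree at most $2$. It is closed in $\Theta$. By Lemma \ref{L2} it suffices to show that it is at most countable.

Put $q=\ddot m/\dot m$. For $\vartheta\in Z$ we have $\tau=w+O(w^6)$. So \eqref{tau} and \eqref{A} give
\begin{equation}
\label{Aq}
A=1-x\,q(\vartheta+x)+O(x^5),\qquad x={\rm D}w .
\end{equation}
By \eqref{crit}, the coefficients of $x^3$ and $x^4$ in $-\ln A$ vanish on $Z$. They are
\[
Q_3=\frac{\ddot q}2+q\dot q+\frac{q^3}3,\qquad
Q_4=\frac{\dddot q}6+\frac{\dot q^2+q\ddot q}2+q^2\dot q+\frac{q^4}4 .
\]
Also $u=-{\rm D}q$ and $v=-{\rm D}^2(\dot q+q^2/2)$. By \eqref{uv} and \eqref{cs}, $q$ and $\dot q$ cannot vanish together on $Z$.

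Let $Z'$ be the set of accumulation points of $Z$ in $\Theta$. On $Z'$ we also have $\dot Q_3=0$. The identity
\[
36Q_4-12\dot Q_3-12qQ_3=6(\dot q+q^2)^2-q^4
\]
shows that on $Z'$ we have $\dot q=cq^2$ with $c=-1\pm6^{-1/2}$. In particular $q\ne0$ there.

Suppose that $Z'$ has an accumulation point in $\Theta$. It belongs to $Z'$, and it is a limit of other points of $Z'$ with a common value of $c$. So $\dot q-cq^2$ and its derivative vanish there, which gives $\ddot q=2c^2q^3$. Then
\[
0=Q_3=q^3\big(c^2+c+\tfrac13\big).
\]
This is impossible, since $c^2+c+\frac13>0$. Thus $Z'$ and $Z\setminus Z'$ both consist of isolated points, and $Z$ is at most countable. \qed

\begin{example}{\rm
We construct a model with $\Delta_n^*(\vartheta)=O(n^{-2})$ at every $\vartheta$. Near $0$, solve
\[
3\ddot q+6q\dot q+2q^3=0,\qquad q(0)=0,\quad\dot q(0)=1,
\]
so that $Q_3\equiv0$. Define $m$ by $\ddot m=q\dot m$, $m(0)=0$, $\dot m(0)=1$. Both $q$ and $m$ are odd. For each $\vartheta$ define a series $K_*(z)=\sum_{r\ge2}\rho_r(\vartheta)z^r/r!$ by
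\[
y=\frac{m(\vartheta+\tau)-m(\vartheta)}{\dot m(\vartheta)},\qquad z=\frac{\tau}{\dd y/\dd\tau},\qquad K_*'(z)=y .
\]
Since $z\,\dd y=\tau\,\dd\tau$, the signed root of $K_*$ is $\tau$. The $\rho_r$ are smooth and $\rho_2=1$. At $\vartheta=0$ we have $(\rho_3,\rho_4,\rho_5)=(0,4,0)$.

Let $g(t)=t$ on ${\cal T}=[-s,s]$, where $s^2=20/3$. Put
\[
\lambda(\vartheta,t)=\frac3{2s^3}+\sum_{r=1}^5c_r(\vartheta)t^r .
\]
The $c_r$ are determined by the five linear equations
\[
\int t\,\lambda\,\dd t=m,\qquad \int t^r\lambda\,\dd t=\rho_r\dot m^r,\quad 2\le r\le5,
\]
whose matrix is a nonsingular Gram matrix. The $c_r$ are smooth and vanish at $0$. So $\lambda>0$ on a small interval $\Theta$, and ${\cal S}$ and ${\cal C}$ hold there.

At every $\vartheta\in\Theta$ we have ${\rm D}=1$ and $K=K_*+O(z^6)$. Hence $\tau=w+O(w^5)$, and \eqref{Aq} holds with remainder $O(x^4)$. So $L_{03}=-Q_3/2=0$. This is \eqref{crit} with $j=3$, and Lemma \ref{L2} gives the claim.
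}\end{example}

\section{Estimators with several moments}

The identity $G(\bm(\vartheta))=\vartheta$ implies $\nabla G\cdot\dot\bm=1$. So the smallest limit variance available with the weights $\bg$ is
\[
\sigma_0^2(\vartheta)=\big(\dot\bm^{\top}\Sigma^{-1}\dot\bm\big)^{-1}\le{\rm D}(\vartheta)^2 .
\]
We call an estimator {\it Gaussian to all orders at $\vartheta$} if $C_j=0$ for all $j\ge1$. By Lemma \ref{L1}, this implies that for all integers $r\ge1$ and all $Q>0$
\[
\Ex_\vartheta Y_n^r=\Ex\zeta^r+O(n^{-Q}),\qquad\zeta\sim{\cal N}(0,1).
\]
Under ${\cal C}$ it also implies $\Delta_n(\vartheta)=O(n^{-Q})$.

\begin{theorem}
\label{T3}
Let ${\cal S}$ hold, and let $\sigma$ be any $C^\infty$ function on $\Theta$ with $\sigma>\sigma_0$.

{\rm(a)} If $d=3$, there is a $3$-moment estimator with limit variance $\sigma^2$ that is Gaussian to all orders at every $\vartheta\in\Theta$.

{\rm(b)} If $d=2$ and $\vartheta_0\in\Theta$, there is a $2$-moment estimator with limit variance $\sigma^2$ that is Gaussian to all orders at $\vartheta_0$.
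\end{theorem}

We can always take $\sigma^2=(1+\varepsilon){\rm D}^2$. If the extra weights give $\sigma_0<{\rm D}$ on $\Theta$, we can take $\sigma={\rm D}$ and keep the limit law of the MME. The construction uses two residuals of the moment equations. The first is made correlated with the estimation error and stands in for it. The square of the second stands in for $1/n$.

{\bf Proof.} On $m(\Theta)\times\RR^{d-1}$ introduce the coordinates
\[
x=m^{-1}(u_1),\qquad y=\Gamma(x)\big(u_i-m_i(x)\big)_{2\le i\le d},
\]
where $\Gamma$ is a smooth invertible matrix. The curve $\bm(\Theta)$ is $\{y=0\}$. Let $\xi_0,\ldots,\xi_{d-1}$ be the differentials of these coordinates at $\bm(\vartheta)$, evaluated at $\xi$. They form a nondegenerate Gaussian vector. Taking for $\Gamma$ the inverse square root of the appropriate covariance matrix makes $\xi_1,\ldots,\xi_{d-1}$ independent and standard.

Write $\xi_0=\xi_*+\sum_{i\ge1}\beta_i(\vartheta)\xi_i$, with $\xi_*$ independent of $\xi_1,\ldots,\xi_{d-1}$. The linear forms that take the value $1$ on $\dot\bm$ are $\xi_0+\sum_{i\ge1} c_i\xi_i$. Among them $\xi_*$ has the smallest variance, so this variance is $\sigma_0^2$. Put
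\[
\rho=\sqrt{\sigma^2-\sigma_0^2}>0,\qquad G_0=x-\sum_{i\ge1}\beta_i(x)y_i+\rho(x)y_1 .
\]
The estimator given by $G_0$ has limit variance $\sigma^2$, and $\ell=(\xi_*+\rho\xi_1)/\sigma$. Here and below, functions are truncated to $[\alpha,\beta]$ and extended by a constant outside the coordinate domain. This does not change them near the curve.

(a) Suppose that $G_{j-1}$ has $C_1=\dots=C_{j-1}=0$ at every $\vartheta$. Put
\[
G_j=G_{j-1}+\sum_{a+2b=j+1}c_{j,a}(x)\,y_1^a\,y_2^{2b},
\]
where $a,b\ge0$ are integers. Weighting by $e^{z\ell-z^2/2}$ shifts $\xi_1$ by $\rho z/\sigma$ and does not shift $\xi_2$. So by Lemma \ref{L1}(d), the earlier $C_i$ remain zero and $C_j$ increases by
\[
\sum_{a+2b=j+1}c_{j,a}(\vartheta)\,\frac{\Ex\zeta^{2b}}{\sigma}\;z\,\Ex\Big(\zeta+\frac{\rho z}\sigma\Big)^a .
\]
The polynomial $z\,\Ex(\zeta+\rho z/\sigma)^a$ has the parity of $j$ and no constant term. Since $\rho>0$, its degree is exactly $a+1$. As $a$ runs through $j+1,j-1,\ldots$, these polynomials form a triangular basis of the space in which $C_j$ lies by Lemma \ref{L1}(c). So a unique choice of the $c_{j,a}(\vartheta)$ makes $C_j=0$, and it is smooth in $\vartheta$.

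The $j$th correction is homogeneous of degree $j+1$ in $y$. The $G_j$ therefore define a formal power series in $y$ with coefficients smooth in $x$. By Borel's lemma, any such series is the Taylor series along $\{y=0\}$ of a smooth function $G(x,y)$. We have $G(x,0)=x$. The derivatives of $G$ and $G_j$ agree on the curve up to order $j+1$. Hence all the $C_j$ of $G$ vanish at every $\vartheta$.

(b) At $\vartheta_0$ put $\ell'=(\rho\xi_*/\sigma_0-\sigma_0\xi_1)/\sigma$. It is standard Gaussian and independent of $\ell$. As in (a), some form $\sum_{a+2b=j+1}c_a\ell^a\ell'^{\,2b}$ cancels $C_j$. Adding $c\,\ell^j\ell'$ to it has no effect on \eqref{pert}. Neither $\ell$ nor $\ell'$ vanishes identically on the line $\xi_1=0$. So $c$ can be chosen to make the resulting form $P_j(\xi_0,\xi_1)$ divisible by $\xi_1$. Put $G_j=G_{j-1}+P_j(x-\vartheta_0,y)$.

By Borel's lemma there is a smooth $\tilde G$ whose Taylor series at $(\vartheta_0,0)$ is $\sum_jP_j(x-\vartheta_0,y)/y$. Then $G=G_0+y\tilde G$ has the required properties. \qed

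Part (a) is false for $d=2$, even when both weights may be chosen freely. Consider amplitude modulation without noise. There ${\rm D}^2$ is proportional to $\vartheta$ for every weight.

\begin{proposition}
\label{P3}
Let $\lambda(\vartheta,t)=\vartheta h(t)$ with $\alpha>0$, and let ${\cal S}$ hold. Every $2$-moment estimator whose limit variance is proportional to $\vartheta$ satisfies $\liminf n\Delta_n(\vartheta)>0$ outside a set with no accumulation points in $\Theta$.
\end{proposition}

{\bf Proof.} After a linear change of the weights we have
\[
\int g_1h=\int g_2^2h=1,\qquad\int g_2h=\int g_1g_2h=0 .
\]
Then $\bm(\vartheta)=(\vartheta,0)$, and
\[
G(x,y)=x+c_1(x)y+c_2(x)y^2+c_3(x)y^3+O(y^4).
\]
The limit variance is $\vartheta\big(\int g_1^2h+c_1(\vartheta)^2\big)$, so $c_1$ is constant.

Let $Z$ be the closed set on which $C_1=C_2=0$. Outside $Z$, Lemma \ref{L2}(a) applies. The coefficient of $z$ in $C_1$ is $\vartheta c_2(\vartheta)/\sigma$, so $c_2=0$ on $Z$. At an accumulation point of $Z$ we also have $\dot c_2=0$. At such a point $G$ has no quadratic part, and its cubic part is $c_3y^3$. With $r=c_1\vartheta/\sigma$, formula \eqref{pert} gives
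\[
C_2(z)=\frac{\vartheta z^4}{24\sigma^4}\int(g_1+c_1g_2)^4h\,\dd t+\frac{c_3r}\sigma\big(3\vartheta z^2+r^2z^4\big).
\]
The coefficient of $z^2$ vanishes only if $c_3r=0$. In that case the coefficient of $z^4$ is positive. So $C_2\ne0$, a contradiction. \qed

The same model shows that the strict inequality $\sigma>\sigma_0$ is needed in Theorem \ref{T3}. Let $\int h=1$ and $g_1=1$, and centre the other weights. Then $\sigma=\sigma_0$ forces $G=x+O(|y|^2)$. By \eqref{pert}, the coefficient of $z^3$ in $C_1$ is then $1/(6\sqrt\vartheta)$, for any number of weights.

\section{Discussion}

The proof of Theorem \ref{T1} uses the Poisson structure only through \eqref{cs}. By \eqref{uv}, the lower bound of order $n^{-3}$ holds equally for transformations of the mean of any i.i.d.\ sample that has all moments finite and a nonzero third or fourth cumulant. For Poisson integrals the last condition is automatic.

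Our statements concern a fixed model and a fixed value of $\vartheta$ as $n\to\infty$. Theorem \ref{T3} is an existence result. Its coefficients contain negative powers of $\rho$, and we do not estimate the sample size at which the corrections become useful.

Proposition \ref{P3} prescribes the form of the limit variance. We do not know whether two moments can give normality to all orders on an interval when the variance function is left free.

\end{document}
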